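\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hbv}{\widehat{\mathbf{v}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\bxi}{{\bm{\xi}}}
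\newcommand{\mRFE}{m_{\mathrm{RFE}}}
\newcommand{\mAPP}{m_{\mathrm{APP}}}
\newcommand{\piout}{\pi^{\mathrm{out}}}

\title{\textbf{A Single-potential Analysis of\\ Reward-free Constrained Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained reinforcement learning (RL) asks for a policy whose vector of expected returns lies in, or close to, a given convex set. Miryoosefi and Jin showed that any reward-free RL algorithm solves this approachability problem at the price of $O(H^2\log(d/\delta)/\epsilon^2)$ further episodes. Their proof combines Fenchel duality, the regret bound of online gradient ascent, and a concentration inequality for vector-valued martingales. This paper proves their theorem, for the same algorithm and learning rate, without invoking any of the three. The proof follows one potential, the smoothed length of a path with two segments, which the projection step of the algorithm cannot increase. The only outside result is the scalar Azuma--Hoeffding inequality. The resulting overhead does not depend on the dimension $d$, and the same argument covers unbounded target sets and two-player Markov games.
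\end{abstract}

\section{Introduction}
\label{sec:intro}

A reinforcement learning (RL) agent is often judged on several quantities at once, such as progress on a task, energy used, and risk incurred. Requirements on these quantities can be written as a convex set that the expected return vector should reach. Finding a policy that comes as close as possible to this set is the \emph{approachability} task \cite{miryoosefi2019}. Minimizing a cost under convex constraints reduces to it by a binary search on the cost \cite{MJ}.

Reward-free RL \cite{jin2020reward} addresses a different question: how to explore so that one can later plan for any scalar reward. Miryoosefi and Jin \cite{MJ} connected the two. Their main theorem \cite[Theorem~6]{MJ} says that a short loop around any reward-free algorithm solves approachability with $O(H^2\log(d/\delta)/\epsilon^2)$ additional episodes. Here $H$ is the horizon, $d$ the dimension of the returns, $\epsilon$ the accuracy, and $\delta$ the failure probability.

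Their proof has three stages. Fenchel duality writes the distance to the target as a maximum over directions. A regret bound compares the directions used by the algorithm with the best direction in hindsight. That direction depends on the sampling noise, so a vector concentration inequality is then needed to pass from sampled returns to expected ones.

\paragraph{Contribution.} We replace the three stages by one telescoping sum. The observation behind it is that, in a path $\mathbf 0\to\mathbf q\to\bu$, sliding the corner $\mathbf q$ toward the origin never makes the path longer. Projection onto a ball is such a slide. What remains is to expand two squares and apply Azuma's inequality once. This gives the following results.
\begin{itemize}
\item \emph{Main theorem}: A self-contained proof of \cite[Theorem~6]{MJ} for the unchanged algorithm, with an explicit constant and with $\log(2/\delta)$ in place of $\log(d/\delta)$ (Theorem~\ref{thm:main}).
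\item \emph{General targets}: The same sample complexity for every nonempty convex target, bounded or not (Theorem~\ref{thm:general}).
\item \emph{Two-player setting}: The guarantee of \cite[Theorem~14]{MJ} for Markov games, from the same lemma (Theorem~\ref{thm:game}).
\end{itemize}

\subsection{Related work}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{Tools invoked in analyzing Algorithm~\ref{alg:meta}. The second row is the proof obtained by combining \cite{MJ} with a known way of avoiding vector concentration.}
\label{tab:tools}
\vspace{2mm}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Proof} & \textbf{Fenchel duality} & \textbf{Regret bounds} & \textbf{Martingale bounds}\\ \hline
Miryoosefi and Jin \cite{MJ} & yes & one & vector and scalar\\ \hline
\cite{MJ} with auxiliary iterates \cite{nemirovski2009,rakhlin2015} & yes & two & scalar\\ \hline
This work & no & none & scalar\\ \hline
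\end{tabular}
\end{table}

We discuss earlier analyses of approachability, their treatment of noise, and the sources of the ideas used here. Table~\ref{tab:tools} summarizes the comparison.

\paragraph{Approachability.} Blackwell \cite{blackwell1956} steers by projecting the average payoff onto the target, and analyzes this rule by a recursion for the squared distance. Abernethy et al.\ \cite{abernethy2011} steer by a no-regret algorithm instead; see also \cite{agrawal2014}. Both approaches remain in use \cite{lee2026,kwon2026}. The update studied here is the gradient method of Zinkevich \cite{zinkevich2003} applied to the support function of the target, as in Shimkin \cite{shimkin2016}. Yu et al.\ \cite{yu2021} carried this update and Blackwell's rule to tabular RL. The proofs closest to ours are those of \cite{shimkin2016,yu2021,MJ}, which all analyze the update through duality and regret. Blackwell's recursion is specific to his steering rule and does not cover this update.

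\paragraph{Sampling noise.} The vector inequality used in \cite{MJ} comes from \cite{jin2019short}, where it is derived from Lieb's concavity theorem. Step (vi) of the proof in \cite[Appendix~B.3]{MJ} also needs a scalar martingale bound. That step is attributed there to Cauchy--Schwarz, which does not suffice because the direction changes from round to round. Dimension-free vector bounds are known \cite{pinelis1994}, and substituting one would also remove the $\log d$. Alternatively, one can run a second gradient method on the noise and bound its regret too, as in Nemirovski et al.\ \cite{nemirovski2009} and Rakhlin and Sridharan \cite{rakhlin2015}. We follow these two papers in reducing everything to a pathwise inequality and a scalar martingale, but we need no second gradient method.

\paragraph{Potential functions.} Comparing the average return with an average of points of the target appears in response-based approachability \cite{bernstein2015}. Reading a scaled dual iterate as accumulated constraint violation is the virtual queue idea \cite{neely2010}. A square-root smoothing of the norm underlies the minimax strategy of \cite{abernethy2008}. Without that smoothing, our potential \eqref{eq:potential} equals $\max_{\norm{\mathbf e}=1}[\ip{\mathbf e}{\bu}+\frac{\sigma}{2}\norm{\mathbf e-\bth}^2]$, which is the potential of the usual analysis \cite{zinkevich2003} maximized over unit comparators. Our contribution is to notice that, in the form \eqref{eq:potential}, one function controls the optimization error and the noise together.

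\section{Preliminaries and problem setup}
\label{sec:prelim}

We use the setting of \cite{MJ}. Norms are Euclidean and logarithms are natural. We write $\cB(r)$ for the closed ball of radius $r$ about the origin of $\R^d$, and $\Gamma(\by)=\by/\max\{1,\norm{\by}\}$ for the projection onto $\cB(1)$.

\paragraph{Interaction protocol.} An episode of a \emph{vector-valued Markov decision process} (VMDP) begins in a fixed state and lasts $H$ steps. At every step the agent picks an action, receives a random return in $\cB(1)$, and moves to a random next state. The laws of the returns and transitions are unknown to the agent.

\paragraph{Policy and value.} The value $\bV^\pi\in\cB(H)$ of a possibly randomized policy $\pi$ is its expected total return over one episode. The uniform mixture of $\pi^1,\dots,\pi^T$ draws one of them at the start of the episode and follows it, so its value is $\frac1T\sum_t\bV^{\pi^t}$. We use only one property of the model: whatever happened in earlier episodes, running $\pi$ for a new episode gives a total return in $\cB(H)$ with mean $\bV^\pi$.

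\subsection{Reward-free exploration (RFE) for VMDPs}

An RFE algorithm first collects episodes without looking at the returns. It is then shown the returns of those episodes. From then on it answers each query $\bth\in\cB(1)$ with a policy $\pi_\bth$, using no further interaction.

\begin{definition}[RFE algorithm]
\label{def:rfe}
An RFE algorithm has sample complexity $\mRFE$ if, given at least $\mRFE(\epsilon,\delta)$ exploration episodes, with probability at least $1-\delta$ its answers satisfy
\[
\ip{\bth}{\bV^{\pi}}\le\ip{\bth}{\bV^{\pi_\bth}}+\epsilon
\qquad\text{for all }\bth\in\cB(1)\text{ and all policies }\pi.
\]
\end{definition}

\subsection{Approachability for VMDPs}

Fix a nonempty convex target $\cC\subseteq\R^d$ and let $\dist(\bv,\cC)=\inf_{\bx\in\cC}\norm{\bv-\bx}$. No policy is assumed to reach $\cC$.

\begin{definition}[Approachability algorithm]
An approachability algorithm has sample complexity $\mAPP$ if it uses $\mAPP(\epsilon,\delta)$ episodes and, with probability at least $1-\delta$, returns a policy $\piout$ with
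\begin{equation}
\label{eq:goal}
\dist(\bV^{\piout},\cC)\le\inf_\pi\dist(\bV^\pi,\cC)+\epsilon.
\end{equation}
\end{definition}

\section{Meta-algorithm for VMDPs}
\label{sec:meta}

Algorithm~\ref{alg:meta} is the meta-algorithm of \cite{MJ}. We describe the idea of the analysis before stating the guarantee.

The points $\bx^t$ chosen by the algorithm lie in $\cC$, and so does their average. It is therefore enough to bound the norm of the running sum $\bu=\sum_t(\bV^{\pi^t}-\bx^t)$. Let $\bth$ be the current iterate and $\sigma$ the inverse of the current learning rate. Then $\norm{\bu}$ is at most the length of the path $\mathbf 0\to\sigma\bth\to\bu$.

A gradient step adds the same vector to $\sigma\bth$ and to $\bu$, apart from sampling noise. Hence the second segment changes only by a vector of mean zero. The growth of the first segment is governed by the inner product of the step with $\bth$, which the planner keeps small. The projection then slides the corner $\sigma\bth$ toward the origin, and this cannot lengthen the path. The proof carries out this plan with each of the two lengths replaced by a smooth upper bound.

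\begin{algorithm}[h]
\caption{Meta-algorithm for VMDPs \cite[Algorithm~1]{MJ}}
\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an RFE algorithm, a target $\cC$, integers $K$ and $T$, learning rates $\eta^t$
\STATE Let the RFE algorithm explore for $K$ episodes, and pick any $\bth^1\in\cB(1)$
\FOR{$t=1,\dots,T$}
\STATE $\pi^t\leftarrow$ the answer of the RFE algorithm to the query $-\bth^t$
\STATE $\hbv^t\leftarrow$ the total return of one new episode of $\pi^t$
\STATE Choose $\bx^t\in\argmax_{\bx\in\cC}\ip{\bth^t}{\bx}$
\STATE $\bth^{t+1}\leftarrow\Gamma\big(\bth^t+\eta^t(\hbv^t-\bx^t)\big)$
\ENDFOR
\STATE \textbf{Return} the uniform mixture $\piout$ of $\pi^1,\dots,\pi^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\cC\subseteq\cB(H)$ be nonempty, closed and convex. Take any RFE algorithm, any $\epsilon>0$ and $\delta\in(0,1]$, and set $\iota=\log(2/\delta)$. If
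\[
T\ge 34^2H^2\iota/\epsilon^2,\qquad K\ge\mRFE(\epsilon/2,\delta/2),\qquad \eta^t=1/(H\sqrt t),
\]
then the output of Algorithm~\ref{alg:meta} satisfies \eqref{eq:goal} with probability at least $1-\delta$. In particular,
\[
\mAPP(\epsilon,\delta)\le\mRFE(\epsilon/2,\delta/2)+\lceil 34^2H^2\iota/\epsilon^2\rceil.
\]
\end{theorem}

The proof is in Appendix~\ref{app:meta}. Theorem~\ref{thm:main} contains \cite[Theorem~6]{MJ}, whose statement leaves two conventions implicit. The first is $\cC\subseteq\cB(H)$, which enters \cite[Appendix~B.1]{MJ} as the $H$-Lipschitz continuity of the support function. The second is that $\log(d/\delta)$ is bounded away from zero, say $d/\delta\ge2$, in which case $\log(2/\delta)\le2\log(d/\delta)$. The original statement fails if either convention is dropped (Appendix~\ref{app:conventions}). The applications in \cite{MJ} to tabular and linear VMDPs use the theorem only through its statement, and we do not revisit them.

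\section{General target sets}
\label{sec:general}

The reduction from constrained MDPs to approachability in \cite[Appendix~A]{MJ} produces unbounded targets, for which the maximizer $\bx^t$ need not exist. To cover every convex target, choose instead
\begin{equation}
\label{eq:general}
\bx^t\in\argmax_{\bx\in\cB(H)}\big[\ip{\bth^t}{\bx}-\dist(\bx,\cC)\big].
\end{equation}
This is the maximization that defines the conjugate function in \cite{yu2021,MJ}. A maximizer exists by compactness.

\begin{theorem}
\label{thm:general}
If Algorithm~\ref{alg:meta} chooses $\bx^t$ by \eqref{eq:general}, then the conclusions of Theorem~\ref{thm:main} hold, with the same parameters, for every nonempty convex $\cC\subseteq\R^d$.
\end{theorem}

The bound on $\mAPP$ thus needs no assumption on the size or position of the target. The proof is in Appendix~\ref{app:general}.

\section{Vector-valued Markov games}
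\label{sec:game}

\subsection{Model and preliminaries}

In a \emph{vector-valued Markov game} (VMG), returns and transitions depend on the actions of both the agent and an opponent. Let $\bV^{\mu,\nu}\in\cB(H)$ be the value when they follow policies $\mu$ and $\nu$, respectively. An RFE algorithm now answers a query $\bth$ with a pair $(\mu_\bth,\omega_\bth)$. As in \cite{MJ}, the requirement in Definition~\ref{def:rfe} becomes that this pair is an approximate equilibrium:
\begin{equation}
\label{eq:rfe-game}
\ip{\bth}{\bV^{\mu_\bth,\nu}}\le\ip{\bth}{\bV^{\mu,\omega_\bth}}+\epsilon
\qquad\text{for all }\bth\in\cB(1)\text{ and all policies }\mu,\nu.
\end{equation}

\subsection{Meta-algorithm for VMGs}

The algorithm for games \cite[Algorithm~3]{MJ} differs from Algorithm~\ref{alg:meta} in how $\hbv^t$ is produced. In round $t$ the agent queries $\bth^t$ and receives $(\mu^t,\omega^t)$. It plays $\mu^t$ for one episode against a policy $\nu^t$, which the opponent may choose knowing the history and $\mu^t$. The total return of that episode is $\hbv^t$.

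\begin{theorem}
\label{thm:game}
Let $\cC,\epsilon,\delta,\iota,K$ and $\eta^t$ be as in Theorem~\ref{thm:main}, for an RFE algorithm in the sense of \eqref{eq:rfe-game}. For every $T\ge1$ and every opponent, with probability at least $1-\delta$,
\[
\dist\Big(\frac1T\sum_{t=1}^T\bV^{\mu^t,\nu^t},\cC\Big)\le\sup_\nu\inf_\mu\dist(\bV^{\mu,\nu},\cC)+\frac\epsilon2+17H\sqrt{\iota/T}.
\]
\end{theorem}

This is the rate of \cite[Theorem~14]{MJ} without the dependence on $d$. The proof is in Appendix~\ref{app:game}.

\section{Conclusion}

The reduction from approachability to reward-free RL follows from one potential and one scalar tail bound. The argument uses only that sampled returns are bounded and unbiased, and that the planner is nearly optimal in the queried direction. For this reason it applies equally to MDPs, to Markov games, and to general convex targets.

\appendix

\section{Proof for Section~\ref{sec:meta}}
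\label{app:meta}

We first prove a lemma about the update rule alone, and then deduce Theorem~\ref{thm:main}.

\subsection{The potential}

\begin{lemma}
\label{lem:potential}
Let $(\cF_t)_{t=0}^T$ be a filtration and let $\bth^1\in\cB(1)$ be $\cF_0$-measurable. For $1\le t\le T$, let $\hbv^t,\bx^t\in\cB(H)$ be $\cF_t$-measurable, and put
\[
\bv^t=\E[\hbv^t\mid\cF_{t-1}],\qquad
\bth^{t+1}=\Gamma\Big(\bth^t+\frac{\hbv^t-\bx^t}{H\sqrt t}\Big).
\]
Let $\delta\in(0,1]$ and $\iota=\log(2/\delta)$. Then with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:key}
\Big\|\frac1T\sum_{t=1}^T(\bv^t-\bx^t)\Big\|\le\frac1T\sum_{t=1}^T\ip{\bth^t}{\bv^t-\bx^t}+17H\sqrt{\iota/T}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $\sigma_t=H\sqrt t$, $\bu^t=\sum_{s\le t}(\bv^s-\bx^s)$ and $\bxi^t=\hbv^t-\bv^t$. The function $N(\bz)=\sqrt{\sigma_T^2+\norm{\bz}^2}$ is the norm of $(\sigma_T,\bz)\in\R^{d+1}$, so it is $1$-Lipschitz. For $\sigma\ge0$ define
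\begin{equation}
\label{eq:potential}
\Phi(\bu,\bth,\sigma)=\frac\sigma2\big(1+\norm{\bth}^2\big)+N(\bu-\sigma\bth).
\end{equation}
Then $\Phi(\bu,\bth,\sigma)\ge\norm{\sigma\bth}+\norm{\bu-\sigma\bth}\ge\norm{\bu}$, and the initial value is $\Phi(\mathbf 0,\bth^1,0)=\sigma_T$. Round $t$ takes $(\bu^{t-1},\bth^t,\sigma_{t-1})$ to $(\bu^t,\bth^{t+1},\sigma_t)$ in three moves.

\medskip\noindent\textbf{Rescaling.} Replace $\sigma_{t-1}$ by $\sigma_t$. Since $\norm{\bth^t}\le1$, each of the two terms of $\Phi$ grows by at most $\sigma_t-\sigma_{t-1}$.

\medskip\noindent\textbf{Gradient step.} Replace $\bu^{t-1}$ by $\bu^t$, and $\bth^t$ by $\by=\bth^t+(\hbv^t-\bx^t)/\sigma_t$. The first term grows by
\[
\ip{\bth^t}{\hbv^t-\bx^t}+\frac{\norm{\hbv^t-\bx^t}^2}{2\sigma_t}
\le\ip{\bth^t}{\bv^t-\bx^t}+\ip{\bth^t}{\bxi^t}+\frac{2H}{\sqrt t}.
\]
The argument of $N$ moves from $\bz^t=\bu^{t-1}-\sigma_t\bth^t$ to $\bz^t-\bxi^t$. Put $\bw^t=\bz^t/N(\bz^t)$. Since $b-a\le(b^2-a^2)/(2a)$ for $a>0$, the second term grows by at most
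\[
\frac{\norm{\bz^t-\bxi^t}^2-\norm{\bz^t}^2}{2N(\bz^t)}
=-\ip{\bw^t}{\bxi^t}+\frac{\norm{\bxi^t}^2}{2N(\bz^t)}
\le-\ip{\bw^t}{\bxi^t}+\frac{2H}{\sqrt T}.
\]

\medskip\noindent\textbf{Projection.} Replace $\by$ by $\bth^{t+1}=\Gamma(\by)$. Nothing changes unless $\norm{\by}=1+\ell$ with $\ell>0$. In that case the first term falls by $\sigma_t(\ell+\ell^2/2)$. The point $\by$ moves a distance $\ell$, so the second term grows by at most $\sigma_t\ell$. Hence $\Phi$ does not grow.

\medskip
Add these changes to the initial value. The rescalings contribute at most $2\sigma_T$, and $\sum_{t\le T}(2H/\sqrt t+2H/\sqrt T)\le6\sigma_T$. Therefore
\[
\norm{\bu^T}\le\Phi(\bu^T,\bth^{T+1},\sigma_T)\le9H\sqrt T+\sum_{t=1}^T\ip{\bth^t}{\bv^t-\bx^t}+\sum_{t=1}^T\ip{\bth^t-\bw^t}{\bxi^t}.
\]
Both $\bth^t$ and $\bw^t$ are $\cF_{t-1}$-measurable and lie in $\cB(1)$. The terms of the last sum are thus martingale differences bounded by $4H$ in absolute value. By Lemma~\ref{lem:azuma}, that sum is at most $4H\sqrt{2T\iota}$ with probability at least $1-\delta/2$. Finally, $9+4\sqrt{2\iota}\le17\sqrt\iota$ because $\iota\ge\log2$. Dividing by $T$ gives \eqref{eq:key}.
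\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cF_{t-1}$ record everything that precedes the episode of round $t$, including the exploration phase and $\pi^t$, and let $\cF_T$ record the whole run. Lemma~\ref{lem:potential} applies with $\bv^t=\bV^{\pi^t}$. By Definition~\ref{def:rfe} for the queries $-\bth^t$ and a union bound, with probability at least $1-\delta$ we have both \eqref{eq:key} and
\begin{equation}
\label{eq:oracle}
\ip{\bth^t}{\bv^t}\le\ip{\bth^t}{\bV^\pi}+\epsilon/2\qquad\text{for all $t$ and all $\pi$}.
\end{equation}
On this event, take any policy $\pi$ and any $\bx\in\cC$. The choice of $\bx^t$ gives
\begin{equation}
\label{eq:drift}
\ip{\bth^t}{\bv^t-\bx^t}\le\ip{\bth^t}{\bV^\pi-\bx}+\epsilon/2\le\norm{\bV^\pi-\bx}+\epsilon/2.
\end{equation}
Since $\bV^{\piout}=\frac1T\sum_t\bv^t$ and $\frac1T\sum_t\bx^t\in\cC$, inequalities \eqref{eq:key} and \eqref{eq:drift} yield
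\[
\dist(\bV^{\piout},\cC)\le\Big\|\frac1T\sum_{t=1}^T(\bv^t-\bx^t)\Big\|\le\norm{\bV^\pi-\bx}+\frac\epsilon2+17H\sqrt{\iota/T}\le\norm{\bV^\pi-\bx}+\epsilon.
\]
Taking the infimum over $\pi$ and $\bx$ proves \eqref{eq:goal}. The algorithm uses $K+T$ episodes.
\end{proof}

\subsection{The two conventions}
\label{app:conventions}

The following examples are not part of the proof. They show that the conventions described after Theorem~\ref{thm:main} cannot be dropped from \cite[Theorem~6]{MJ}. Both have $H=1$, $\epsilon=1/2$, one state, and two actions with deterministic returns.

\paragraph{Size of the target.} Given $T$, let the returns be $(0,0)$ and $(0,1)$, let $\cC=[-9\sqrt T,9\sqrt T]\times\{0\}$, and let $\bth^1=(1,0)$. A planner of accuracy $1/4$ may answer with the second action whenever $|\theta_2|\le1/4$. If $\theta^t_1\ne0$, then $\bx^t=(\pm9\sqrt T,0)$, so the point $\by$ before projection has $|y_1|\ge8$ and $|y_2|\le2$. Hence $\theta^{t+1}_1\ne0$ and $|\theta^{t+1}_2|\le1/4$. By induction this planner always returns the second action. The output is at distance $1$ from $\cC$, while the first action has distance $0$.

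\paragraph{The logarithm.} If $d=1$ and $\delta<1$ is close enough to $1$, a condition $T\ge cH^2\log(d/\delta)/\epsilon^2$ allows $T=1$. Let the returns be $\pm1$, let $\cC=\{0\}$, and let $\bth^1=1$. With an exact planner the output is at distance $1$ from $\cC$, while the uniformly random action has distance $0$.

\section{Proof for Section~\ref{sec:general}}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We still have $\bx^t\in\cB(H)$, so \eqref{eq:key} and \eqref{eq:oracle} hold together with probability at least $1-\delta$, as in Appendix~\ref{app:main}. Work on this event and let $f=\dist(\cdot,\cC)$, which is convex and $1$-Lipschitz. For any policy $\pi$, the point $\bV^\pi\in\cB(H)$ is a candidate in \eqref{eq:general}. Therefore
\[
f(\bx^t)+\ip{\bth^t}{\bv^t-\bx^t}\le f(\bx^t)+\ip{\bth^t}{\bV^\pi-\bx^t}+\epsilon/2\le f(\bV^\pi)+\epsilon/2.
\]
Combining this with \eqref{eq:key} and the choice of $T$ gives
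\begin{align*}
f(\bV^{\piout})&\le\frac1T\sum_{t=1}^Tf(\bx^t)+\Big\|\frac1T\sum_{t=1}^T(\bv^t-\bx^t)\Big\|\\
&\le\frac1T\sum_{t=1}^T\big[f(\bx^t)+\ip{\bth^t}{\bv^t-\bx^t}\big]+\frac\epsilon2\le f(\bV^\pi)+\epsilon.
\end{align*}
Taking the infimum over $\pi$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof for Section~\ref{sec:game}}
\label{app:game}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $\cF_{t-1}$ record everything that precedes the episode of round $t$, including $\mu^t$ and $\nu^t$, and let $\cF_T$ record the whole run. Lemma~\ref{lem:potential} applies with $\bv^t=\bV^{\mu^t,\nu^t}$. With probability at least $1-\delta$, inequality \eqref{eq:key} holds and \eqref{eq:rfe-game} holds with accuracy $\epsilon/2$. On this event, for every $t$, every $\mu$ and every $\bx\in\cC$,
\[
\ip{\bth^t}{\bv^t-\bx^t}\le\ip{\bth^t}{\bV^{\mu,\omega^t}-\bx}+\epsilon/2\le\norm{\bV^{\mu,\omega^t}-\bx}+\epsilon/2.
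\]
Taking the infimum over $\mu$ and $\bx$ shows that the left side is at most $\sup_\nu\inf_\mu\dist(\bV^{\mu,\nu},\cC)+\epsilon/2$. The claim follows from \eqref{eq:key}, since $\frac1T\sum_t\bx^t\in\cC$.
\end{proof}

\section{Auxiliary tools}

\begin{lemma}[Azuma--Hoeffding inequality \cite{azuma1967,hoeffding1963}]
\label{lem:azuma}
Let $X_1,\dots,X_T$ be real random variables adapted to a filtration $(\cF_t)_{t=0}^T$, with $\E[X_t\mid\cF_{t-1}]=0$ and $|X_t|\le b$ almost surely. Then for every $\iota>0$,
\[
\mathbb{P}\Big(\sum_{t=1}^TX_t>b\sqrt{2T\iota}\Big)\le e^{-\iota}.
\]
\end{lemma}

\end{document}
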